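# An Asynchronous Cutting Plane Method with Provable Speed-Up under Random Evaluation Times

Claude

*Autonomous unpublished manuscript*

We minimize a sum of $m$ non-smooth convex functions over a convex body in $\mathbb R^n$. Each function has its own oracle process, and only the time spent in or waiting for the oracles is counted. The evaluation times are independent copies of, or conditionally dominated by, a random variable with second moment $\sigma^2$. We present a randomized asynchronous cutting plane method whose expected relative error is at most $\varepsilon$ after expected time $O((n\sigma+M)\log(1/\varepsilon))$, apart from a start-up term for calibrating its clock. Here $M$ is the expected time the oracles would need for $n$ points that are all known in advance. The method needs neither Lipschitz constants nor the distribution of the times. For exponential times with $m\le e^n$, and for Pareto times of index $p>2$ with $m\le n^{p-1}$, the bound is $O(n\log(1/\varepsilon))$, which is optimal even for a single oracle. For Pareto times with $p>3$ and $m=\lfloor n^{p-1}\rfloor$, every synchronous method is slower in the worst case by a power of $n$.

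## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in X}\quad f(x):=\sum_{i=1}^m f_i(x), \tag{P}$$

where $X\subset\mathbb R^n$ is compact and convex with non-empty interior and each $f_i\colon\mathbb R^n\to\mathbb R$ is convex. A separate process computes subgradients of each $f_i$. Its running time varies from call to call, as is typical when it solves a subproblem of a Lagrangian relaxation.

The best cutting plane methods reach relative accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ iterations [20], and this order cannot be improved [5]. Each iteration needs the sum of all $m$ subgradients. If oracle $i$ takes time $\tau_{i,r}$ in iteration $r$, then $n$ iterations take time

$$\sum_{r=1}^n\ \max_{i}\ \tau_{i,r}.$$

If the $n$ points were known beforehand, no oracle would have to wait for another one, and the time would be

$$\max_{i}\ \sum_{r=1}^n\tau_{i,r}.$$

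The gap between these two expressions is a main motivation for asynchronous methods. Fischer [8] developed an asynchronous proximal bundle method and proved that it converges without knowledge of Lipschitz constants. That analysis gives no rate, so it leaves open whether asynchrony saves any time. The difficulty is that a single missing subgradient can reverse the direction of a cut.

We show that the gap can be closed, up to a term independent of $m$, while keeping the optimal linear rate. Let the times be independent copies of a random variable $\tau$ with finite second moment (Assumption 2 is more general), and put

$$\sigma:=\sqrt{\mathbb E\tau^2},\qquad M:=\mathbb E\max_{1\le i\le m}\sum_{r=1}^n\tau_{i,r}. \tag{1}$$

We count only the time spent in or waiting for the oracles. Our results are the following.

1. Our method reaches expected relative error $\varepsilon$ in expected time $O((n\sigma+M)\log(1/\varepsilon))$, plus a start-up term that depends on the initial setting of its clock (Theorem 11). Given its random numbers, its sequence of solutions does not depend on the evaluation times.
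2. For exponential and Pareto times, in a wide range of $m$, the bound is $O(n\log(1/\varepsilon))$. This is optimal among all methods (Corollary 12 and Section 8.1).
3. For Pareto times of index $p>3$ and $m=\lfloor n^{p-1}\rfloor$, there is a class of instances that our method solves in time $O(n\log n)$, whereas every synchronous method needs time $\Omega(n^{4/3-1/p}/\log^{1/3}n)$. This includes randomized and incremental synchronous methods (Corollary 15).

The table shows the order of the running time bounds for $m\ge2$, without the common factor $\log(1/\varepsilon)$.

| Evaluation times | Classic cutting plane method | This paper |
|---|---|---|
| second moment $\sigma^2$, worst case | $\sigma n\sqrt m$ | $\sigma(n+\sqrt{mn})$ |
| exponential with mean 1 | $n\log m$ | $n+\log m$ |
| Pareto of index $p>2$ | $n\,m^{1/p}$ | $n+(mn)^{1/p}$ |

The construction has two parts. First we design a sequential method in which a null step depends on the answer of only *one* oracle, the winner of a random auction. Then we execute this method speculatively: the supervisor continues with the best bid received so far and goes back when a better one arrives. A late answer therefore holds up the following null steps only if it comes from the winner.

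Unlike the method of [8], ours waits for all oracles after at most $n$ candidates, and its master problem is a centroid computation. We make no attempt to optimize constants.

### 1.1 Literature overview

Incremental bundle methods [7, 21] skip some evaluations and use a model instead. Asynchronous level and proximal bundle methods are developed in [14] and [8], with proofs of convergence. We take from [8] the division into supervisor, master and oracle processes, and the idea of a guess model that stands in for a missing answer.

Speed-ups under random times have mostly been studied for smooth problems. Hannah and Yin [12] argue for a logarithmic gain for contractive fixed point iterations with exponential delays. Glasgow and Wootters [11] treat smooth finite sums with exponential work times. In the other direction, Begunov and Tyurin [2] show that synchronous stochastic gradient methods are optimal up to logarithmic factors in several regimes.

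For non-smooth sums at high accuracy, the closest results are those of Dong et al. [6] and Ghadiri et al. [9]. They call one oracle at a time and gain when each $f_i$ depends on few variables. For general $f_i$ their bound is of order $mn$ calls, up to logarithms. We know of no earlier bound of the form in item 1.

Several ingredients are borrowed.

- Cutting at the mean of a log-concave measure, and cooling such a measure, are established techniques [3, 17]. The comparison with a shrunken copy of $X$ is standard for continuous exponential weights [13].
- Sampling differences to stored gradients is the variance reduction of [16], with doubling phases as in [1].
- Competing exponential clocks go back at least to [10]. They are combined with variance reduction for sampling in [4].
- Speculation with rollback is Jefferson's Time Warp principle [15].
- Our lower bound uses a chain of hidden directions in the manner of [19, 22].

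### 1.2 Outline of this paper

Section 2 fixes the model. Sections 3 and 4 describe the sequential method, which is analyzed in Section 5. Section 6 treats its asynchronous execution, and Section 7 contains the final algorithm and the main theorem. Lower bounds follow in Section 8 and open questions in Section 9.

## 2 Asynchronous framework and notation

There are three kinds of processes.

(P1) The **supervisor** stores the state and sends each candidate point to all oracles.

(P2) The **master** computes a candidate from a given state.

(P3) **Oracle $i$**, for $i=1,\dots,m$, evaluates the points sent to it one at a time, in order of arrival. A call cannot be aborted.

Messages and the computations in (P1) and (P2) take no time.

**Assumption 1.** *At $x$, oracle $i$ returns $f_i(x)$ and $g_i(x)\in\partial f_i(x)$ in finite time, where $g_i$ is a fixed measurable map.*

This assumption suffices for convergence. To bound the running time, number the points in the order in which they are sent, and let $\tau_{i,r}$ be the time oracle $i$ spends on point $r$. Let $\mathcal F_r$ be generated by all random numbers of the algorithm and all $\tau_{i,q}$ with $q<r$.

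**Assumption 2.** *There is a random variable $\tau\ge0$ with $0<\mathbb E\tau^2<\infty$ such that*

$$\mathbb P(\tau_{i,r}>t\mid\mathcal F_r)\le\mathbb P(\tau>t)\qquad\text{for all } i,\ r \text{ and } t\ge 0 .$$

Thus the distribution of a time may depend on the oracle, the point and the past. The times of different oracles at the same point may be correlated. The numbers $\sigma$ and $M$ are always defined by (1) with independent copies of $\tau$.

We will use the following consequence. Given $\mathcal F_r$, an event that is increasing in $\tau_{i,r},\dots,\tau_{i,r+j}$ is at most as likely as for independent copies of $\tau$. To see this, replace the variables by such copies one at a time, beginning with the last.

### 2.1 Notation

We write $t^+=\max\{t,0\}$, $t^-=(-t)^+$, $\|d\|_A=\sqrt{d^TAd}$, $g=\sum_i g_i$ and $f^*=\min_Xf$. For the starting point $x^0\in X$ let

$$\Delta:=\max_{u\in X}\langle g(x^0),x^0-u\rangle,\qquad V:=\max\{\Delta,\ \max_Xf-f^*\}.$$

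Since $f(x^0)-f^*\le\Delta$, we may assume $\Delta>0$. *Relative error $\varepsilon$* means error $\varepsilon V$. If $f$ is $L$-Lipschitz in some norm, then $V\le L\operatorname{diam}X$ in that norm. The algorithm does not know $V$.

Throughout we use

$$\phi(t):=t+\tfrac14t^+,\qquad \eta:=2^{-6},\qquad\gamma:=2^{-14}.$$

### 2.2 The guess model

The guess model of $f_i$ is an affine function $a_i\le f_i$. Only its slope $y_i$ is stored. Put $a=\sum_ia_i$ and $y=\sum_iy_i$. At a candidate $x\in X$ we form the $m+1$ directions

$$d_0:=\tfrac45\,y,\qquad d_i:=g_i(x)-y_i\quad(i=1,\dots,m). \tag{2}$$

The errors of the guess model and of the linearization at $x$ are

$$D(u):=f(u)-a(u)\ge0,\qquad e_x(u):=f(u)-f(x)-\langle g(x),u-x\rangle\ge0 .$$

The next inequality takes the place of a Lipschitz estimate.

**Lemma 3.** *For all $x,u\in X$,*

$$\sum_{i=0}^m\phi(\langle d_i,u-x\rangle)\le (f(u)-f^*)-\tfrac45(f(x)-f^*)-e_x(u)+\tfrac12D(u).$$

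*Proof.* For $i\ge1$, the subgradient inequality and $a_i(x)\le f_i(x)$ give

$$\langle d_i,u-x\rangle\le f_i(u)-f_i(x)-a_i(u)+a_i(x)\le f_i(u)-a_i(u).$$

The right-hand side is non-negative, so it also bounds the positive part. With $q=\langle y,u-x\rangle$ we obtain

$$\sum_{i=1}^m\phi(\langle d_i,u-x\rangle)\le\langle g(x),u-x\rangle-q+\tfrac14D(u).$$

The term for $i=0$ equals $\phi(\frac45q)=q+\frac15q^-$. Moreover,

$$-q=a(x)-a(u)\le f(x)-f(u)+D(u)\le f(x)-f^*+D(u),$$

and the last expression is non-negative, so it bounds $q^-$. Add the two estimates, insert $\langle g(x),u-x\rangle=f(u)-f(x)-e_x(u)$ and use $\frac14+\frac15\le\frac12$. □

## 3 The master problem

The bundle is a finite list of convex piecewise linear functions, called *cuts*. If $H$ is their sum, let $\mu$ be the probability measure on $X$ with density proportional to $e^{-H}$. It is log-concave. The master approximates its mean $\bar x$ and its covariance matrix $\Sigma\succ0$.

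**Assumption 4.** *The master is a fixed measurable rule that maps the bundle to a candidate $x\in X$ and a symmetric matrix $A$ with*

$$\|x-\bar x\|_{\Sigma^{-1}}\le\tfrac1{160},\qquad \Sigma\preceq A\preceq4\Sigma .$$

The exact mean and covariance satisfy this assumption, so it does not restrict (P). The tolerances are absolute constants, which leaves room for estimates by log-concave sampling [18].

A direction $d\neq0$ defines the cut

$$h_d(u):=\frac{\eta}{\|d\|_A}\,\phi(\langle d,u-x\rangle). \tag{3}$$

Because of the kink of $\phi$, every such cut removes a fixed fraction of the mass.

**Lemma 5.** *For every $d\ne0$ we have $\int e^{-h_d}\,d\mu\le e^{-\gamma}$.*

*Proof.* For $u\sim\mu$, the variable $Y=\langle d,u-\bar x\rangle/\|d\|_\Sigma$ is log-concave with mean $0$ and variance $1$. Such a variable has density at most $1$ and satisfies $\mathbb P(-Y>t)\le e^{1-t}$ for $t\ge0$, see [18, Section 5]. Hence $\mathbb E|Y|\ge\frac14$ and $\mathbb E(Y^-)^j\le e\,j!$. In particular, $\mathbb E\phi(Y)=\frac18\mathbb E|Y|\ge\frac1{32}$.

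For $0<s\le\frac1{64}$,

$$\mathbb E\big[\phi(Y)^2e^{sY^-}\big]\le\tfrac{25}{16}+e\sum_{j\ge1}(j+1)(j+2)s^j\le2 .$$

The inequality $e^{-t}\le1-t+\frac12t^2e^{t^-}$ now yields

$$\mathbb Ee^{-s\phi(Y)}\le1-\tfrac s{32}+s^2\le e^{-s/64}.$$

By Assumption 4, $h_d=s\,\phi(Y+\delta)$ with $s=\eta\|d\|_\Sigma/\|d\|_A\in[\frac1{128},\frac1{64}]$ and $|\delta|\le\frac1{160}$. As $\phi$ is $\frac54$-Lipschitz, $\phi(Y+\delta)\ge\phi(Y)-\frac1{128}$. The integral is therefore at most $e^{-s/128}\le e^{-\gamma}$. □

## 4 Null steps and serious steps

We first describe the method as if all answers were available at once. Its iterations are grouped into *phases*. A phase has a budget $\beta$, of which $\rho$ is still unspent, and the guess model is fixed during a phase. The only random numbers are independent exponential variables $\xi_i^k$ with mean $1$, for $i=0,\dots,m$ and $k\ge1$.

---

**Algorithm 1: Reference method**

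Start with an empty bundle, $y_i=g_i(x^0)$, $\beta=\rho=n/\Delta$ and the center $\hat x^0=x^0$. For $k=1,2,\dots$:

1. Obtain $(x^k,A^k)$ from the master and form the directions (2) at $x^k$.
2. Compute the *bids*
$$b_*=\rho,\qquad b_i=\eta\,\xi_i^k/\|d_i\|_{A^k}\quad(i=0,\dots,m),$$
with $b_i=\infty$ if $d_i=0$. The *winner* $i_k$ is the index of the smallest bid, with ties broken in the order $*,0,1,\dots,m$. Set $w^k=b_{i_k}$.
3. If $i_k\ne*$, do a **null step**: add the cut (3) with $d=d_{i_k}$ to the bundle and set $\rho\leftarrow\rho-w^k$.
4. If $i_k=*$, do a **serious step**, which ends the phase:
   - Set $y_i\leftarrow\beta^{-1}\sum_lw^lg_i(x^l)$ for all $i\ge1$, summing over the iterations of this phase.
   - Set $\beta\leftarrow2\beta$ and then $\rho\leftarrow\beta$. The bundle is kept.
   - If this is the $j$-th serious step, output the center $\hat x^j=\sum_{l\le k}w^lx^l\big/\sum_{l\le k}w^l$.

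---

The weights $w^l$ of a phase add up to its budget. So the new $y_i$ is the slope of a convex combination of linearizations of $f_i$, and we take this combination as the new $a_i$. Initially $a_i$ is the linearization at $x^0$. In particular, the error of the guess model after a serious step is

$$D=\beta^{-1}\sum_l w^le_{x^l}, \tag{4}$$

where $\beta$ and the sum refer to the phase just ended.

Let $h^k$ be the cut added in iteration $k$, with $h^k=0$ for a serious step. We write $\mathbb E_k$ for the expectation given all $\xi_i^l$ with $l<k$.

**Observation 6.** *For all $u\in X$,*

$$\mathbb E_k[h^k(u)]=\mathbb E_k[w^k]\sum_{i=0}^m\phi(\langle d_i,u-x^k\rangle).$$

*Proof.* The bid $b_i$ is exponential with rate $\lambda_i=\|d_i\|_{A^k}/\eta$. With $\lambda=\sum_i\lambda_i$ we have $\mathbb E_k[w^k]=\int_0^\rho e^{-\lambda t}\,dt$. Index $i$ wins with probability $\int_0^\rho\lambda_ie^{-\lambda t}\,dt=\lambda_i\mathbb E_k[w^k]$, and its cut is $\phi(\langle d_i,u-x^k\rangle)/\lambda_i$. Indices with $d_i=0$ contribute to neither side. □

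## 5 Convergence analysis

Let $K_j$ be the iteration of the $j$-th serious step, with $K_0=0$, and put $\theta_j:=(2^j-1)V/\Delta$. A single potential bounds both the number of null steps and the error.

**Theorem 7.** *Under Assumptions 1 and 4, for every $j\ge1$,*

$$\gamma\,\mathbb E[K_j-j]+\tfrac45\,\mathbb E\sum_{k\le K_j}w^k\big(f(x^k)-f^*\big)\le n\,(2+\ln\theta_j).$$

*Proof.* The first $j$ phases have total budget $W=(2^j-1)n/\Delta=n\theta_j/V$. Let $x^*$ be a minimizer and let $\nu$ be the uniform distribution on $x^*+\theta_j^{-1}(X-x^*)$. This set lies in $X$ because $\theta_j\ge1$. By convexity,

$$\delta:=\int(f-f^*)\,d\nu\le V/\theta_j=n/W .$$

Let $\mu^k$ and $\rho^k$ be the measure and the unspent budget at the start of iteration $k$. Let $D^k=\int D\,d\nu$ for the guess model at that moment, and let $e^k=\int e_{x^k}\,d\nu$. Define

$$\Phi^k:=\int\ln\frac{d\nu}{d\mu^k}\,d\nu+\tfrac12\rho^kD^k+\sum_lw^le^l,$$

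where the sum runs over the iterations $l<k$ in the phase of $k$. The first term is a relative entropy, so all three terms are non-negative.

In a null step the first term changes by $\int h^kd\nu+\ln\int e^{-h^k}d\mu^k$. By Lemma 5 this is at most $\int h^kd\nu-\gamma$. In a serious step the first term does not change.

The other two terms together change by $w^k(e^k-\frac12D^k)$ in either kind of step. For a null step this is immediate. For a serious step we have $w^k=\rho^k$ and $\rho^{k+1}=2\beta$. By (4), the new second term then equals the sum of $w^le^l$ over the whole phase just ended, and the new third term is empty.

Let $N^k$ be the indicator of a null step. Observation 6 and Lemma 3 give

$$\mathbb E_k\int h^kd\nu\le\mathbb E_k[w^k]\Big(\delta-\tfrac45(f(x^k)-f^*)-e^k+\tfrac12D^k\Big).$$

The terms with $e^k$ and $D^k$ cancel, and we arrive at

$$\mathbb E_k\Big[\Phi^{k+1}+\gamma N^k+\tfrac45w^k(f(x^k)-f^*)\Big]\le\Phi^k+\delta\,\mathbb E_k[w^k]. \tag{5}$$

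The event $k\le K_j$ is determined before iteration $k$, and $\sum_{k\le K_j}w^k\le W$. Multiply (5) by the indicator of this event, take expectations and sum over $k\le k'$. All terms are non-negative and, by induction, finite. Letting $k'\to\infty$ shows that the left-hand side of the theorem is at most $\Phi^1+\delta W\le\Phi^1+n$.

It remains to bound $\Phi^1$. Its first term is $n\ln\theta_j$. The initial guess model satisfies $a\ge f(x^0)-\Delta\ge f^*-\Delta$ on $X$, so $D^1\le\delta+\Delta$. Since $\rho^1=n/\Delta\le W$, the second term is at most $n$. □

**Corollary 8.** *Let $0<\varepsilon\le\frac12$ and let $J\ge0$ be the smallest integer with $2^JV/\Delta\ge200/\varepsilon^2$. Under Assumptions 1 and 4,*

$$\mathbb E\sup_{j\ge J}\big(f(\hat x^j)-f^*\big)\le\varepsilon V,\qquad J=O(\log(1/\varepsilon)),\qquad \mathbb EK_J=O(n\log(1/\varepsilon)),$$

*with absolute constants.*

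*Proof.* For $j\ge1$, Theorem 7 and convexity give

$$\mathbb Ef(\hat x^j)-f^*\le\frac{5V(2+\ln\theta_j)}{4\theta_j}\le\frac{5V}{2\sqrt{\theta_j}} . \tag{6}$$

We have $\theta_{j+1}\ge2\theta_j$, and $\theta_j\ge100/\varepsilon^2$ for $j=\max\{J,1\}$. Summing (6) from this index on gives at most $0.9\,\varepsilon V$.

If $J=0$, the remaining term is $f(x^0)-f^*\le\Delta\le\varepsilon^2V/200$, and the other claims are trivial. If $J\ge1$, then both $2^J$ and $\theta_J$ are less than $400/\varepsilon^2$, and Theorem 7 bounds $\mathbb EK_J$. □

## 6 Asynchronous execution

### 6.1 Rounds

The supervisor executes Algorithm 1 in *rounds*. A round starts when all oracles are idle. It has $n$ *ticks*, which are a time $c>0$ apart, the first being at its start.

During a round the supervisor keeps a *chain* of tentative iterations, called *nodes*. A node consists of an iteration index $k$, a bundle, a value of $\rho$, the output of the master and the answers received so far. Its bids use the numbers $\xi_i^k$, so different attempts at the same iteration use the same random numbers. The bids $b_*$ and $b_0$ are known as soon as the node is created. The *leader* of a node is the index that wins among the bids known so far.

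(R1) At the first tick, start a new chain with the next iteration of Algorithm 1. At each later tick, look at the last node. If its leader is not $*$, do the null step for this leader and append a node with the resulting state. The candidate of each new node is sent to all oracles.

(R2) When an answer arrives for a node in the chain, compute its bid. If the leader changes, delete all later nodes. Answers for deleted nodes are ignored. An answer for an earlier node that arrives exactly at a tick is handled first.

(R3) After the last tick, wait until all oracles are idle. Then carry out the iterations in the chain permanently. This includes the serious step if the last leader is $*$.

Call the first node of a round *correct*. Call a later node correct if it was created from a correct node whose leader was already its winner. Correct nodes carry exactly the states of Algorithm 1.

**Lemma 9.** *At the end of a round the chain consists exactly of the correct nodes created in it. Moreover, suppose that at some tick after the first, the winner of the last correct node is not $*$ and its bid is known. Then a correct node is created at this tick.*

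*Proof.* A leader that is the winner is never replaced. Hence correct nodes are never deleted, and they form an initial part of the chain. Consider the last of them at a moment when its winning bid is known. Any successor created before that bid arrived has been deleted by (R2). A successor created afterwards would be correct. So the node has no successor. This gives the second claim by (R1). It also gives the first, because all bids are known at the end of the round. □

Consequently, the rounds reproduce the run of Algorithm 1 for all finite evaluation times, even adversarial ones. Each round carries out at least one iteration.

### 6.2 The number of lost ticks

A round is *successful* if it carries out a serious step or at least $n/2$ iterations. Otherwise it *fails*. The next bound does not depend on $m$.

**Lemma 10.** *Let Assumption 2 hold. Condition on all $\xi_i^k$ and on all evaluation times before some round. If this round has $c\ge32\sigma$, then it fails with probability at most $\frac16$.*

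*Proof.* By Lemma 9, the conditioning fixes the winners of all coming iterations. We renumber them as $i_1,i_2,\dots$, starting with the first iteration of the round.

*Busy periods.* Number the ticks from $1$ and continue the numbering beyond $n$. Let $t_{i,q}$ be the time oracle $i$ spends on the point sent at tick $q$. Put $t_{i,q}=0$ if no point is sent or $q>n$. Define

$$B_{i,q}:=\min\{j\ge1:\ t_{i,q}+\dots+t_{i,q+j-1}\le jc\},$$

and put $B_{0,q}=B_{*,q}=1$.

Suppose that at tick $q$ oracle $i$ has answered all earlier points. By the minimality of $B_{i,q}$, it works without a break up to tick $q+B_{i,q}-1$. At tick $q+B_{i,q}$ it has therefore again answered all earlier points. Starting from $q=1$, we find for every tick $r$ some $q\le r<q+B_{i,q}$ such that the point sent at tick $r$ is answered by tick $q+B_{i,q}$.

*Charging the lost ticks.* Suppose the round fails. Let its correct nodes be created at the ticks $1=r_1<\dots<r_\ell$, and put $r_{\ell+1}=n+1$. Then $\ell<n/2$, and none of $i_1,\dots,i_\ell$ is $*$. By Lemma 9, for each $k\le\ell$ there is a $q\le r_k$ with

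$$r_{k+1}\le q+B_{i_k,q}.$$

If $i_k=0$, this holds with $q=r_k$.

Let $k(q)$ be one plus the number of correct nodes created before tick $q$. A tick creates at most one node, so $j:=k-k(q)$ satisfies $0\le j\le r_k-q$. Hence

$$r_{k+1}-r_k-1\le B_{i_{k(q)+j},\,q}-1-j .$$

Different values of $k$ give different pairs $(q,j)$. Summing over $k$, we see that failure implies

$$\frac n2<n-\ell\le Z:=\sum_{q=1}^n\sum_{j\ge0}\big(B_{i_{k(q)+j},\,q}-1-j\big)^+ . \tag{7}$$

*Taking expectations.* Let $\tau_1,\tau_2,\dots$ be independent copies of $\tau$. Put $Y_j=\sum_{r\le j}(c-\tau_r)$ and $B=\min\{j\ge1:Y_j\ge0\}$.

The number $k(q)$, and hence the index $i_{k(q)+j}$, is determined by the evaluation times of the points sent before tick $q$. Given these times, Assumption 2 implies that every $B_{i,q}$ is stochastically dominated by $B$. Therefore

$$\mathbb EZ\le n\sum_{j\ge0}\mathbb E(B-1-j)^+=\tfrac n2\,\mathbb E[B(B-1)] .$$

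Let $\bar\tau=\mathbb E\tau\le\sigma$. We have $Y_{\min\{B,j\}}\le c$ for all $j$, so Wald's identity gives $\mathbb EB\le c/(c-\bar\tau)\le\frac{32}{31}$. Wald's second identity states that

$$\mathbb E\big(Y_B-(c-\bar\tau)B\big)^2=\operatorname{Var}(\tau)\,\mathbb EB .$$

Since $0\le Y_B\le c$, it follows that

$$\sqrt{\mathbb EB^2}\le\frac{c+\sigma\sqrt{32/31}}{c-\sigma}\le1.07 .$$

Thus $\mathbb E[B(B-1)]\le1.07^2-1<\frac16$ and $\mathbb EZ\le n/12$. Markov's inequality and (7) complete the proof. □

## 7 The final algorithm

The supervisor does not know $\sigma$. It does see whether a round was successful, and this suffices to adjust the clock.

---

**Algorithm 2: Supervisor with unknown evaluation times**

**Input:** starting point $x^0\in X$, initial tick length $c_1>0$.

1. Evaluate all oracles at $x^0$. Stop if $\Delta=0$. Otherwise initialize as in Algorithm 1.
2. For $s=1,2,\dots$:
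   - Run a round (R1)–(R3) with tick length $c_s$.
   - Set $c_{s+1}=c_s/2$ if it was successful, and $c_{s+1}=2c_s$ otherwise.

---

Let $T_j$ be the time at which the center $\hat x^j$ is output, with $T_0=0$.

**Theorem 11.** *Let Assumptions 1 and 4 hold, let $0<\varepsilon\le\frac12$, and let $J$ be as in Corollary 8. The centers of Algorithm 2 do not depend on the evaluation times and satisfy*

$$\mathbb E\sup_{j\ge J}\big(f(\hat x^j)-f^*\big)\le\varepsilon V .$$

*If Assumption 2 holds as well, then, with an absolute constant $C$,*

$$\mathbb ET_J\le C\,(n\sigma+M)\Big(\ln\frac1\varepsilon+\Big(\ln\frac\sigma{c_1}\Big)^+\Big)+4nc_1 .$$

*In particular, $\mathbb ET_J=O((n\sigma+M)\log(1/\varepsilon))$ whenever $\varepsilon\sigma\le c_1\le\sigma$.*

*Proof.* The first claim follows from Lemma 9 and Corollary 8. For the second we may assume $J\ge1$. Let $R\le K_J$ be the number of rounds up to the $J$-th serious step. The event $s\le R$ is determined at the start of round $s$. Put $\bar c=32\sigma$.

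*Number of rounds.* The number $G$ of successful rounds among the first $R$ is at most $J+2K_J/n$. By Corollary 8, $\mathbb EG=O(\log(1/\varepsilon))$.

Consider the non-negative integer $z_s=\lceil\log_2(\bar c/c_s)\rceil^+$. A success raises it by at most one. A failure never raises it, and a failure with $c_s<\bar c$ lowers it by one. So there are at most $z_1+G$ failures with $c_s<\bar c$. By Lemma 10, the expected number of the other failures is at most $\mathbb ER/6$. As $\mathbb ER$ is finite,

$$\mathbb ER\le\tfrac65\,(2\,\mathbb EG+z_1). \tag{8}$$

*Tick lengths.* If $c_s\ge\bar c$, Lemma 10 bounds the conditional expectation of $c_{s+1}$ by $(\frac16\cdot2+\frac56\cdot\frac12)c_s=\frac34c_s$. Otherwise $c_{s+1}\le2\bar c$. Hence the finite numbers $Q_N=\mathbb E\sum_{s\le\min\{R,N\}}c_s$ satisfy $Q_N\le c_1+\frac34Q_N+2\bar c\,\mathbb ER$. Letting $N\to\infty$ gives

$$\mathbb E\sum_{s\le R}c_s\le4c_1+8\bar c\,\mathbb ER. \tag{9}$$

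*Waiting times.* In the notation of Lemma 10, round $s$ lasts at most $nc_s+\max_i\sum_{q\le n}t_{i,q}$. Let $\pi(t)$ be the probability that a sum of $n$ independent copies of $\tau$ exceeds $t$. By Assumption 2 and a union bound, the maximum exceeds $t$ with conditional probability at most

$$\min\{1,m\pi(t)\}\le2\big(1-(1-\pi(t))^m\big).$$

Integrating over $t$ bounds its conditional expectation by $2M$. The same bound holds for the initial evaluation. Thus

$$\mathbb ET_J\le n\,\mathbb E\sum_{s\le R}c_s+2M(\mathbb ER+1),$$

and (8) and (9) give the claim. □

We call $\tau$ *Pareto of index $p$* if $\mathbb P(\tau>t)=t^{-p}$ for $t\ge1$.

**Corollary 12.** *Under Assumptions 1, 2 and 4, the expected time $\mathbb ET_J$ is at most $\log(1/\varepsilon)$ times*

1. *$O(\sigma(n+\sqrt{mn}))$ in general, if $\varepsilon\sigma\le c_1\le\sigma$;*
2. *$O(n+\log m)$ if $\tau$ is exponential with mean $1$ and $c_1=1$;*
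3. *$O(n+(mn)^{1/p})$ if $\tau$ is Pareto of index $p>2$ and $c_1=1$, with a constant depending on $p$.*

*Proof.* In the last two cases $\sigma$ is a constant, so only $M$ has to be estimated. Let $S_1,\dots,S_m$ be independent sums of $n$ copies of $\tau$.

For the first claim, $M\le n\sigma+(\sum_i\operatorname{Var}S_i)^{1/2}\le\sigma(n+\sqrt{mn})$. For the second, Jensen's inequality gives $e^{M/2}\le\sum_i\mathbb Ee^{S_i/2}=m2^n$.

For the third we use the truncation argument of Fuk and Nagaev. Let $t>n$, $\lambda=p\ln(t)/t$ and $\tau'=\min\{\tau,t/p\}$. The function $(e^{\lambda s}-1-\lambda s)/s^2$ increases in $s>0$, so

$$\mathbb Ee^{\lambda\tau'}\le\exp\big(\lambda\mathbb E\tau+p^2\sigma^2/t\big).$$

Either some summand exceeds $t/p$, or $S_1$ equals the truncated sum. Hence

$$\mathbb P(S_1>n\mathbb E\tau+t)\le n(p/t)^p+e^{p^2\sigma^2}t^{-p}\le C_p\,nt^{-p}.$$

Take a union bound over $i$ and integrate from $t=n+(mn)^{1/p}$ to infinity. □

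**Remark 13.** Theorem 11 holds for all $\varepsilon$ in a single run. To decide when to stop, one can evaluate $f$ at the vertices $v$ of a simplex containing $X$, which gives $V\le\max_vf(v)-f(x^0)+\Delta$. The middle term of (6) equals $\frac54\Delta(2+\ln\theta_j)/(2^j-1)$, so this estimate enters only logarithmically. The result bounds the expected error. It is not a certificate for an individual run.

## 8 Lower bounds

### 8.1 Arbitrary methods

Braun, Guzmán and Pokutta [5, Theorem IV.2] construct a finite family of convex functions on $[-1,1]^n$, each $1$-Lipschitz in the maximum norm, together with a first-order oracle. Any algorithm that finds an $\varepsilon$-minimum of a uniformly random member with probability $\frac34$ makes $\Omega(n\log(1/\varepsilon))$ calls in expectation.

Take such a function as $f_1$ and let the other summands vanish. For independent times with a fixed distribution of positive mean, oracle $1$ completes $O(1+T)$ calls by time $T$ in expectation. For small $\varepsilon$, every method therefore needs time $\Omega(n\log(1/\varepsilon))$. If all calls take time exactly $\sigma$, it needs time $\Omega(n\sigma\log(1/\varepsilon))$.

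So Corollary 12 is optimal up to constant factors in three cases:

- for $m\le n$, in the worst case over all distributions with second moment $\sigma^2$;
- for exponential times and $m\le e^n$;
- for Pareto times of index $p>2$ and $m\le n^{p-1}$.

### 8.2 Synchronous methods

A *synchronous method* works in batches. A batch is any finite, non-empty list of calls to any oracles at any points of $X$. It may depend on random numbers and on the answers and times of earlier batches. The method may start another batch, or change its proposed solution, only after all calls of the current batch have finished. This covers incremental methods and methods that evaluate different functions at different points.

**Theorem 14.** *Fix $p>2$ and let the evaluation times be independent and Pareto of index $p$. There is a $\kappa_p>0$ such that the following holds for all sufficiently large $n$ and all $m\le n^p$. For every synchronous method there is an instance on $X=[-1,1]^n$, with $V\le4n$ for every starting point, on which the solution proposed at time*

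$$\kappa_p\,(n/\ln n)^{1/3}\,m^{1/p}$$

*has error at least $\frac12$ with probability at least $\frac34$.*

*Proof.* Put

$$N=\Big\lfloor\Big(\frac{n}{256(p+4)\ln n}\Big)^{1/3}\Big\rfloor,\qquad s=\lfloor n/N\rfloor,\qquad\delta=\frac1{8N}.$$

It suffices to prove the claim for any given time $T\le Nm^{1/p}/12$.

*The instance.* Choose $N$ disjoint blocks of $s$ coordinates. Let $v_k$ have independent uniform entries $\pm1/s$ on block $k$ and zeros elsewhere. Let $j_1,\dots,j_N$ be independent and uniform in $\{1,\dots,m\}$. Define $q_0=1$, $q_k(x)=\langle v_k,x\rangle$ and

$$\psi_k=(q_{k-1}-q_k-2\delta)^+,\qquad f_i=\sum_{k:\,j_k=i}\psi_k .$$

Oracle $i$ returns the sum of the gradients of its strictly positive terms.

Some point of $X$ has all $q_k=1$, so $f^*=0$. We have $f\le2N$ and $\|g\|_1\le2N$ on $X$, so $V\le4N\le4n$. By telescoping, $f\ge\frac34-q_N$. Hence every point with $q_N\le\delta$ has error at least $\frac12$.

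*An auxiliary run.* We run the method in stages $k=1,\dots,N$. In stage $k$ the oracles omit all $\psi_l$ with $l>k$. The stage ends with its first batch that calls oracle $j_k$.

No answer depends on $v_l$ before the last batch of stage $l$. So the points chosen in stages up to $l$ are independent of $v_l$. For each such point, Hoeffding's inequality gives

$$\mathbb P(|q_l|>\delta)\le2e^{-s\delta^2/2}\le2e^{-n/(256N^3)}\le2n^{-p-4}.$$

Every call takes time at least $1$, so the batches completed by time $T$ contain at most $mT$ calls. We take a union bound over the first $\lfloor mT\rfloor$ calls, the proposed solution and all $l$. With probability $1-o(1)$, both of the following hold:

- each of these calls that is made in a stage $k$ has $|q_l|\le\delta$ for all $l\ge k$;
- if stage $N$ has not ended by time $T$, the solution proposed then has $|q_N|\le\delta$.

The first property makes the omitted terms vanish. On this event the auxiliary run and the true run agree up to time $T$, as long as stage $N$ has not ended.

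*The length of a stage.* Call a stage *long* if it lasts at least $m^{1/p}$ or is never completed. Condition on the random numbers of the method and on the past at the start of stage $k$. Draw the times of the calls of this stage in advance. With probability at least $1-e^{-1/2}>\frac13$, one of the first $\lceil m/2\rceil$ times is at least $m^{1/p}$.

Now consider the calls that the method would make if the oracles also omitted $\psi_k$ and the stage never ended. They do not depend on $j_k$. Given the times, $j_k$ is therefore absent from the first $\lceil m/2\rceil-1$ of these calls with probability at least $\frac12$. In that case the stage contains at least $\lceil m/2\rceil$ calls or is never completed. The method waits for every call, so the stage is long with conditional probability at least $\frac16$.

By comparison with a binomial variable, more than $N/12$ stages are long with probability at least $1-e^{-N/72}$. Then stage $N$ has not ended by time $T$. Altogether, the error at time $T$ is at least $\frac12$ with probability $1-o(1)$. Averaging over the $v_k$ and $j_k$ yields a fixed instance. □

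**Corollary 15.** *Fix $p>3$, let $m=\lfloor n^{p-1}\rfloor$, and let the times be independent and Pareto of index $p$. Consider the task of reaching error less than $\frac12$ with probability at least $\frac34$ on every instance with $X=[-1,1]^n$ and $V\le4n$. Algorithm 2 with $c_1=1$ does so in time $O(n\log n)$. Every synchronous method needs time*

$$\Omega\big(n^{4/3-1/p}/\log^{1/3}n\big).$$

*The constants depend only on $p$.*

*Proof.* Apply Theorem 11 and Corollary 12 with $\varepsilon=1/(64n)$, so that $\mathbb ET_J=O(n\log n)$. By Markov's inequality, each of the events $T_J>8\,\mathbb ET_J$ and $\sup_{j\ge J}(f(\hat x^j)-f^*)\ge\frac12$ has probability at most $\frac18$. The lower bound follows from Theorem 14, whose proof covers all earlier times as well. □

## 9 Summary and future research

Under random evaluation times with a finite second moment, asynchrony is compatible with the optimal linear rate of cutting plane methods. Up to constants and the term $n\sigma$, each digit of accuracy costs as much as evaluating $n$ points that are known in advance. In the ranges of Section 8.1 this is optimal, and in the setting of Corollary 15 no synchronous method can match it.

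Several questions remain open. We do not know the optimal time when $M$ is much larger than $n\sigma$, or when the variance is infinite. The exponent in Corollary 15 need not be sharp. A stopping test that certifies an individual run within the same time bound would also be useful.

Finally, our analysis does not count the cost of the master problem, and its constants are large. Section 6 only uses that a null step is determined by the best bid. The same execution scheme would therefore apply to a proximal bundle method with this property, and finding one would be a natural step towards a practical algorithm.
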